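\documentclass{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Ai}{\mathcal{A}_i}
\newcommand{\Ae}{\mathcal{A}_e}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Nodal Schur Decoupling of Coupled Diffusion Systems\\
{\small Exact Fine-Mesh Convergence Factors \& a Curvature Obstruction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A common way to solve coupled diffusion equations one field at a time is to eliminate the coupling within each cell, using only the diagonals of the blocks, and then to run block Gauss--Seidel. The Schur-based Double Partial Jacobi scheme and the alternate block factorisation are of this kind. We study when such schemes converge, for Dirichlet problems on a cube with smooth coefficients, discretised by finite volumes on fine uniform meshes.
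The convergence factor has a limit under refinement, and this limit is governed by a connection on the space of material parameters. If the connection is flat, an $N\times N$ matrix inequality, $N$ being the number of fields, bounds the factor over all media. In three or more dimensions it gives the worst factor exactly. For two fields there is a dichotomy: either two coefficient ratios are functionally dependent and the connection is flat, or the scheme diverges for some coefficients arbitrarily close to constants in the maximum norm.
We then consider the skew Quad-Laplacian with $m_{uv}=-m_{vu}>0$, in which $m_{uu}/m_{uv}$ and $m_{vv}/m_{uv}$ are positive non-decreasing functions of a common field. The factorised alternate scheme converges at every coupling strength, with factor at most $1-c/\sqrt{\kappa}$. Here $c>0$ is absolute, $\kappa$ is the contrast of $m_{uu}/m_{vv}$, and the order in $\kappa$ is sharp. A conservative multistep variant keeps these convergence bounds for rough coefficients on arbitrary two-point meshes.
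\end{abstract}

\begin{keyword}
splitting schemes, approximate Schur complement, partial Jacobi, alternate block factorisation, heterogeneous media, matrix inequalities
\end{keyword}
\end{frontmatter}

\section{Introduction}

Sequential solvers treat a multi-physics system through repeated single-field solves. Under strong coupling they need to be stabilised. For the fixed-stress split and its relatives, energy estimates say how large the stabilisation should be \cite{MW,Storvik,Jakobsen}, in terms of constants that the user has to supply.

An algebraic alternative needs no constants. One collects the diagonal entries of all the blocks into a small matrix in each cell, performs Gaussian elimination with that matrix, and applies block Gauss--Seidel to the result. We call this \emph{nodal decoupling}. It is the idea behind the alternate block factorisation of Bank, Chan, Coughran and Smith \cite{Bank} and the decoupling operators of reservoir simulation \cite{Lacroix}. Nuca, Storvik, Radu and Icardi \cite{Nuca} derived it as an approximate Schur complement and named it Schur-based Double Partial Jacobi (S2PJ). On a system of four diffusion operators, their Quad-Laplacian, it converged where block Gauss--Seidel failed. The iteration counts were independent of the mesh, and the alternate version, which modifies both equations, was the fastest. Their theorems do not explain this. They require a symmetric or small relaxation operator, and for heterogeneous, strongly coupled problems that of S2PJ is in general neither. They leave open a theory that uses the structure of the Schur-based operator.

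The objective of this work is to give such a theory for diffusion systems with smooth coefficients on fine meshes. The material law and the elimination rule define a matrix-valued one-form, or connection, which depends on a spectral parameter. We prove three main results about it.
\begin{itemize}
\item If the connection is flat, as it is whenever the material depends on one parameter, the convergence factor in every medium is bounded through an $N\times N$ matrix inequality. In dimension $n\ge3$ this bound equals the worst factor over all media (Theorem~\ref{thm:flat}).
\item If the curvature is not nilpotent, the factor is unbounded even for media of arbitrarily small contrast (Theorem~\ref{thm:curved}). For the two-field S2PJ schemes there is no third possibility (Corollary~\ref{cor:dichotomy}).
\item For the skew Quad-Laplacian with positive coupling and co-monotone coefficient ratios, the factorised alternate scheme always converges. Its worst spectral gap is of order $\kappa^{-1/2}$, where $\kappa$ is the contrast of $m_{uu}/m_{vv}$, uniformly in the coupling strength (Theorem~\ref{thm:skew}). The one-sided scheme can diverge on the same class.
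\end{itemize}

We know of no earlier convergence criterion for nodal decoupling with variable coupling in the principal part. Constant changes of variables decouple symmetric two-phase media \cite{Milgrom} and constant-coefficient network models \cite{Piersanti}. Robust preconditioners exist for skew systems with equal diagonal blocks \cite{AK,PW}; they use that structure explicitly, and we do not claim that nodal decoupling is faster. For one scalar equation, eigenvalue clustering under diagonal scaling is studied in \cite{Ladecky}. Our proofs borrow three ideas. Convergence rates are read from domains of analyticity, as in the theory of composites \cite{MSM}. Networks are imitated by thin conductors in three dimensions, as in \cite{CS}. Fast oscillations generate commutators, as in \cite{KJ}.

Section~\ref{sec:model} introduces the model problems and Section~\ref{sec:schemes} the schemes. Section~\ref{sec:conv} contains the convergence analysis, including a variant for arbitrary meshes. Section~\ref{sec:examples} gives closed-form examples, which also show that the main hypotheses are needed.

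\section{Model problems}\label{sec:model}

\subsection{Material laws and media}

Let $\Omega=(0,1)^n$, and let $\Sigma\subset\R^d$ be compact and convex with non-empty interior. A \emph{material law} is a smooth map $M:\Sigma\to GL_N(\R)$. A \emph{medium} is a pair of smooth functions $k:\overline\Omega\to(0,\infty)$ and $\phi:\overline\Omega\to\Sigma$. We consider
\begin{equation}\label{eq:pde}
-\nabla\cdot\bigl(k\,M(\phi)\nabla w\bigr)=f\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega,
\end{equation}
where $w$ has $N$ components. One may think of $k$ as a permeability and of $M(\phi)$ as a matrix of mobilities.

We use cell-centred finite volumes on the uniform mesh of size $h$. For a matrix function $F$ on $\Sigma$, put
\begin{equation}\label{eq:fv}
(K[F]w)_x=\sum_{\sigma\subset\partial x}\tau_\sigma k_\sigma F(\phi_\sigma)(w_x-w_y).
\end{equation}
Here $y$ is the neighbour of the cell $x$ across the face $\sigma$, and $k_\sigma,\phi_\sigma$ are values at the centre of the face. On interior faces $\tau_\sigma=h^{n-2}$. On boundary faces $\tau_\sigma=2h^{n-2}$ and $w_y=0$. The discrete problem is $K[M]w=f$, where $f$ now denotes the load vector.

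\subsection{Quad-Laplacian}

For $N=2$ we follow \cite{Nuca} and write $w=(u,v)$,
\[
M=\begin{bmatrix}m_{uu}&m_{uv}\\ m_{vu}&m_{vv}\end{bmatrix},\qquad
K[M]=\begin{bmatrix}A&B\\ C&D\end{bmatrix}.
\]
We then assume that $m_{uu}$ and $m_{vv}$ do not vanish, and set
\begin{equation}\label{eq:ratios}
\xi=m_{vu}/m_{uu},\qquad \eta=m_{uv}/m_{vv}.
\end{equation}
The problem is called \emph{skew} if $m_{uv}=-m_{vu}$ and $m_{uu},m_{vv}>0$.

For a square matrix $Y$ we write $\re Y=(Y+Y^*)/2$, and $Y_+$ for its strictly upper triangular part. Function spaces are complex unless stated otherwise. A point $\zeta$ is \emph{singular} for an operator family if the operator at $\zeta$ is not invertible.

\section{Nodal Schur-based methods}\label{sec:schemes}

\subsection{Decoupling rules}

Up to a positive factor, the diagonal block of $K[M]$ in the cell $x$ is
\[
\overline M_x=\frac{\sum_\sigma\tau_\sigma k_\sigma M(\phi_\sigma)}{\sum_\sigma\tau_\sigma k_\sigma}.
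\]
A \emph{decoupling rule} is a smooth map $R$ from a neighbourhood of $M(\Sigma)$ to $GL_N(\R)$ such that $R(Y)Y$ is lower triangular for every $Y$. The scheme multiplies the equations of each cell by $R_x=R(\overline M_x)$ and applies block Gauss--Seidel, with one block for each field. Thus it reads
\[
\Ai w^{l+1}+\Ae w^l=(R_xf_x)_x,
\]
where $\Ae$ is assembled from the matrices $(R_xM(\phi_\sigma))_+$ and $\Ai$ from the remaining entries. A step costs $N$ scalar solves. Let $\rho_h$ be the spectral radius of $\Ai^{-1}\Ae$. Then $1/\rho_h$ is the smallest modulus of a singular point of $\Ai+\zeta\Ae$.

For two fields, let $\mathbb A,\mathbb B,\mathbb C,\mathbb D$ be the diagonals of the blocks. Both S2PJ schemes first solve
\[
(A-\mathbb B\mathbb D^{-1}C)u^{l+1}=f_1-\mathbb B\mathbb D^{-1}f_2-(B-\mathbb B\mathbb D^{-1}D)v^l .
\]

\paragraph{Single rule}
The second equation is $Dv^{l+1}=f_2-Cu^{l+1}$. This is the rule $R=\bigl[\begin{smallmatrix}1&-\eta\\0&1\end{smallmatrix}\bigr]$. Exchanging $u$ and $v$ gives the other one-sided scheme.

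\paragraph{Alternate rule}
The second equation is
\[
(D-\mathbb C\mathbb A^{-1}B)v^{l+1}=f_2-\mathbb C\mathbb A^{-1}f_1-(C-\mathbb C\mathbb A^{-1}A)u^{l+1}.
\]
Scaling individual rows does not change the iteration, so this is the rule $R(Y)=Y^{-1}$, which makes sense for every $N$. The method of \cite{Bank} multiplies by the inverse diagonal blocks from the right. By transposition, its block Gauss--Seidel iteration has the same spectral radius as the alternate rule for $M^\top$ with the fields in reverse order.

\begin{remark}
In \cite{Nuca} the alternate scheme appears in a factorised form and in a relaxation form, which are noted to be inequivalent. We study the factorised form, with the double diagonal approximation. It is exact for constant coefficients. In the constant skew case the relaxation form multiplies the error by a $2\times2$ matrix of determinant $m_{uv}^4/(m_{uu}m_{vv}+m_{uv}^2)^2$, so it slows down as the coupling grows.
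\end{remark}

\subsection{The connection of a scheme}

Write $R=R(M)$ and $U=RM$, as functions on $\Sigma$. For $\zeta\in\C$ define the matrix-valued one-form
\begin{equation}\label{eq:omega}
\omega_\zeta=M^{-1}\dd M+(\zeta-1)\,U^{-1}(R\,\dd M)_+=\sum_{i=1}^d\omega_{\zeta,i}\,\dd p_i .
\end{equation}
The form $\omega_0=U^{-1}\bigl(R\,\dd M-(R\,\dd M)_+\bigr)$ is real and lower triangular. The \emph{curvature} is
\[
\Theta_\zeta^{ij}=\partial_i\omega_{\zeta,j}-\partial_j\omega_{\zeta,i}+[\omega_{\zeta,i},\omega_{\zeta,j}].
\]
It vanishes at $\zeta=1$. We call the scheme \emph{flat} if it vanishes on $\Sigma$ for all $\zeta$. This is automatic when $d=1$.

To a medium we associate the operator $\BB(\zeta):H^1_0(\Omega)^N\to H^{-1}(\Omega)^N$ given by
\begin{equation}\label{eq:B}
\BB(\zeta)w=-\nabla\cdot(k\nabla w)-k\sum_{j=1}^n\omega_\zeta(\partial_j\phi)\,\partial_jw,
\end{equation}
where $\omega_\zeta(\partial_j\phi)=\sum_i\omega_{\zeta,i}(\phi)\partial_j\phi_i$. The first-order term is compact, so $\BB(\zeta)$ is Fredholm of index zero. The operator $\BB(0)$ is triangular, and its diagonal entries are real scalar elliptic operators without zero-order terms. These are invertible \cite[Theorem~8.3]{GT}, and hence so is $\BB(0)$. By the analytic Fredholm theorem, the singular points of $\BB$ are isolated. We define
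\[
\rho(k,\phi)=\max\bigl\{|\zeta|^{-1}:\zeta\text{ is singular for }\BB\bigr\},\qquad
\rho_n^*=\sup_{k,\phi}\rho(k,\phi),
\]
with $\rho(k,\phi)=0$ if there is no singular point.

\section{Convergence analysis}\label{sec:conv}

Several limits will be handled by the following standard consequence of the maximum modulus principle.

\begin{lemma}\label{lem:persist}
Let $B_j(\zeta)$ be entire families of operators between Hilbert spaces, which may depend on $j$. Suppose that $\inf_{\|w\|=1}\|B_j(\zeta_0)w\|\to0$, and that for large $j$ the inverses exist and are uniformly bounded on a circle centred at $\zeta_0$. Then $B_j$ has a singular point inside the circle for large $j$.

In particular, let $B_j\to B$ in norm, locally uniformly in $\zeta$, where $B$ is Fredholm of index zero and invertible at some point. Then every singular point of $B$ is a limit of singular points of $B_j$.
\end{lemma}

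\begin{proof}
Without a singular point inside the circle, $B_j^{-1}$ is holomorphic there, and the uniform bound also holds at $\zeta_0$. This is impossible for large $j$. In the second statement the singular points of $B$ are isolated and have non-trivial kernels, so the first statement applies to all small circles.
\end{proof}

\subsection{The limit of fine meshes}

\begin{theorem}\label{thm:mesh}
For every law, rule and medium, the scheme is well defined for small $h$, and $\rho_h\to\rho(k,\phi)$ as $h\to0$.
\end{theorem}

\begin{proof}
Let $\BB_h(\zeta)$ be $\Ai+\zeta\Ae$ with the equations of the cell $x$ multiplied by $U_x^{-1}$, where $U_x=R_x\overline M_x$. Put $\Delta_{x\sigma}=M(\phi_\sigma)-\overline M_x$. Since $(U_x)_+=0$, the operator $\BB_h(\zeta)$ has the form \eqref{eq:fv} with $F(\phi_\sigma)$ replaced by
\[
W_{x\sigma}=I+\overline M_x^{-1}\Delta_{x\sigma}+(\zeta-1)U_x^{-1}(R_x\Delta_{x\sigma})_+ .
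\]
Suppose that $\sigma$ has outward normal $\pm e_j$. On the half of $x$ adjacent to $\sigma$, set
\[
k_j^h=k_\sigma,\qquad \omega_j^h=\pm2h^{-1}(W_{x\sigma}-I),\qquad \partial_j^hw=\pm h^{1-n}\tau_\sigma(w_y-w_x).
\]
Identifying grid functions with piecewise constant functions, we have the identity
\begin{equation}\label{eq:form}
\langle\BB_h(\zeta)w,\psi\rangle=\sum_j\int_\Omega k_j^h\Bigl[(\partial_j^h\psi)^*\partial_j^hw-\psi^*\omega_j^h\,\partial_j^hw\Bigr].
\end{equation}
In every cell $\Delta_{x\sigma}=O(h)$. In cells that do not touch the boundary, $\Delta_{x\sigma}=\pm\frac h2\partial_j(M(\phi))+O(h^2)$. Hence $\omega_j^h$ is bounded and tends to $\omega_\zeta(\partial_j\phi)$ almost everywhere, locally uniformly in $\zeta$.

We use the norm $\|w\|_h^2=\sum_j\|\partial_j^hw\|_{L^2}^2$ and its dual norm. By the discrete Poincar\'e and Rellich theorems \cite{EGH}, a sequence bounded in $\|\cdot\|_h$ has a subsequence converging in $L^2$ to some $w\in H^1_0$. Summation by parts shows that its difference quotients converge weakly to $\partial_jw$.

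Suppose that $\zeta_h\to\zeta$, $\|w_h\|_h=1$ and $\BB_h(\zeta_h)w_h\to0$, and pass to such a limit $w$. Testing \eqref{eq:form} with samples of functions in $C_c^\infty$ gives $\BB(\zeta)w=0$. Testing with $w_h$ gives $\min k\le C\|w_h\|_{L^2}+o(1)$, so $w\ne0$. Therefore, on any compact set free of singular points of $\BB$, the inverses of $\BB_h$ exist and are uniformly bounded for small $h$. This proves that $\Ai$ is invertible and that $\limsup\rho_h\le\rho(k,\phi)$.

Conversely, let $\BB(\zeta_0)w=0$ with $\|\nabla w\|_{L^2}=1$. Take $\chi\in C_c^\infty$ within $\eps$ of $w$ in $H^1_0$, and let $\chi_h$ be its samples. Then $\partial_j^h\chi_h\to\partial_j\chi$ uniformly. Applying the compactness statement to unit test functions in \eqref{eq:form}, we obtain
\[
\limsup_{h\to0}\|\BB_h(\zeta_0)\chi_h\|\le\|\BB(\zeta_0)\chi\|\le C\eps .
\]
As $\eps$ is arbitrary, Lemma~\ref{lem:persist} gives singular points of $\BB_h$ that tend to $\zeta_0$.
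\end{proof}

Thus $\rho_n^*<1$ implies convergence for every medium on all sufficiently fine meshes. If $\rho_n^*>1$, some medium gives divergence on all sufficiently fine meshes.

\subsection{Flat case: the exact convergence factor}

Suppose that the scheme is flat, and fix $p_0\in\Sigma$. By the Frobenius theorem there is a unique solution on $\Sigma$ of
\begin{equation}\label{eq:transport}
\dd F_\zeta=F_\zeta\,\omega_\zeta,\qquad F_\zeta(p_0)=I .
\end{equation}
It is invertible and entire in $\zeta$, and it puts \eqref{eq:B} in divergence form:
\begin{equation}\label{eq:div}
F_\zeta(\phi)\,\BB(\zeta)w=-\nabla\cdot\bigl(kF_\zeta(\phi)\nabla w\bigr).
\end{equation}
We call $\zeta$ \emph{admissible} if there is a constant matrix $X\in\C^{N\times N}$ with
\begin{equation}\label{eq:lmi}
\re\bigl(XF_\zeta(p)\bigr)>0\qquad\text{for all }p\in\Sigma .
\end{equation}
This property is unchanged when $F_\zeta$ is multiplied on either side by a constant invertible matrix. The admissible set is open. It contains $0$, because $F_0$ is lower triangular with positive diagonal, so that $X=\diag(\eps,\eps^2,\dots,\eps^N)$ works for small $\eps$. Let $r\in(0,\infty]$ be the radius of the largest open disc centred at $0$ that consists of admissible points.

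\begin{theorem}\label{thm:flat}
For a flat scheme, $\rho_n^*\le1/r$ in every dimension. If $n\ge3$, then
\[
\rho_n^*=1/r .
\]
In particular, for $n\ge3$ we have $\rho_n^*<1$ if and only if \eqref{eq:lmi} is solvable for every $|\zeta|\le1$.
\end{theorem}

For the equality we must turn a failure of \eqref{eq:lmi} into a medium. The next lemma allows this, by representing arbitrary positive matrices through resistor networks.

\begin{lemma}\label{lem:network}
Let $Q_1,\dots,Q_m\in\R^{q\times q}$ be symmetric and positive semidefinite, with $q\ge2$, and let $\eps>0$. There are matrices $V,W\in\R^{\nu\times q}$ of rank $q$, and symmetric matrices $K_i\in\R^{\nu\times\nu}$ with negative off-diagonal entries and positive row sums, such that
\[
K_iV=W(Q_i+2\eps I),\qquad i=1,\dots,m .
\]
\end{lemma}

\begin{proof}
We work in the real space $L^2(S^{q-1})$ with normalised measure. The map $(V_0a)(x)=\sqrt q\,a\cdot x$ is an isometry from $\R^q$. Partition the sphere into $\nu$ sets of positive measure and diameter at most $\vartheta$. Let $E$ be the averaging over these sets and $\Pi$ the averaging over the sphere. For small $\vartheta$,
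\[
V=EV_0(V_0^*EV_0)^{-1/2}
\]
is an isometry with $EV=V$ and $\Pi V=0$. Moreover $V-V_0=O(\vartheta)$ as a map into $L^\infty$.

Fix $i$, and write $Q_i=\sum_l\lambda_le_le_l^\top$ with unit vectors $e_l$ and $\lambda_l\ge0$. Let $H_l$ be composition with the reflection in $e_l^\perp$, and put $\Lambda=\frac12\sum_l\lambda_l(I-H_l)$. This operator is self-adjoint and bounded on $L^\infty$. It satisfies $\Lambda1=0$ and $\Lambda V_0=V_0Q_i$, and $\langle\Lambda1_a,1_b\rangle\le0$ for disjoint sets $a,b$.

The defect $Z=E\Lambda V-VQ_i$ is therefore $O(\vartheta)$ as a map into $L^\infty$, and $V^*Z$ is symmetric. Hence
\[
\Gamma=-ZV^*-VZ^*+V(V^*Z)V^*
\]
is self-adjoint, satisfies $\Gamma V=-Z$, and has an integral kernel that is uniformly $O(\vartheta)$. Put
\[
\mathcal K=E\Lambda E+\Gamma+\eps(2E-\Pi),\qquad (K_i)_{ab}=\langle\mathcal K1_b,1_a\rangle,
\]
where $a,b$ run over the partition. Then $\mathcal KV=V(Q_i+2\eps I)$. The off-diagonal entries of $K_i$ are at most $(C\vartheta-\eps)|a||b|$, and its row sums are at least $(\eps-C\vartheta)|a|$. Choose $\vartheta$ small enough for all $i$. Finally, identify $V$ with the matrix of its values on the partition, and take $W=\diag(|a|)V$.
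\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
If $\zeta$ is admissible and $\BB(\zeta)w=0$, testing \eqref{eq:div} with $X^*w$ and taking real parts gives $w=0$. This proves the inequality. Now let $n\ge3$, and let $\zeta_0$ be inadmissible. It suffices to construct media with singular points arbitrarily close to $\zeta_0$.

\emph{Step 1: a singular matrix problem.}
Consider the compact set of matrices $F_{\zeta_0}(p)yy^*$ with $p\in\Sigma$ and $|y|=1$. Every real linear functional on $\C^{N\times N}$ has the form $\re\tr(X\,\cdot)$, and by assumption none is positive on this set. Its convex hull therefore contains $0$:
\[
\sum_{i=1}^mF_{\zeta_0}(p_i)P_i=0,\qquad P_i=P_i^*\ge0,\quad P_i\ne0 .
\]
Let the columns of $Y_0$ be an orthonormal basis of the range of $\sum P_i$, and put $\widetilde P_i=Y_0^*P_iY_0$. Then $\sum F_{\zeta_0}(p_i)Y_0\widetilde P_i=0$ and $\sum\widetilde P_i>0$. Let $Q_i\in\R^{q\times q}$ be the matrix of $\widetilde P_i$ as a real linear map. These matrices are symmetric, and one unitary change of basis takes each of them to $\widetilde P_i\oplus\overline{\widetilde P_i}$. Consequently the map
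\[
Y\mapsto\sum_iF_\zeta(p_i)YQ_i,\qquad Y\in\C^{N\times q},
\]
is singular at $\zeta_0$. It is invertible at $0$, as one sees by pairing with $X^*Y$ and using \eqref{eq:lmi} and $\sum Q_i>0$. By Hurwitz's theorem it keeps a singular point $\zeta_1$ near $\zeta_0$ when each $Q_i$ is replaced by $Q_i+2\eps I$ with $\eps$ small. Let $Y\ne0$ lie in the kernel at $\zeta_1$.

\emph{Step 2: a singular network.}
Take $K_i$ and $V$ from Lemma~\ref{lem:network}. The map
\begin{equation}\label{eq:net}
\mathsf w\mapsto\sum_iF_\zeta(p_i)\,\mathsf wK_i,\qquad \mathsf w\in\C^{N\times\nu},
\end{equation}
annihilates $YV^\top\ne0$ at $\zeta_1$. It is invertible at $0$, since $K_i>0$. Each $K_i$ is the Laplacian of a connected graph with positive edge weights $\mu_e$, on $\nu$ nodes and one further node at which the potential is zero. Superposing these graphs, we see that \eqref{eq:net} expresses Kirchhoff's law for a network in which an edge of type $i$ has matrix conductance $\mu_eF_\zeta(p_i)$. Summing the equations gives Kirchhoff's law at the further node as well.

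Choose smooth curves $\phi_i:[0,1]\to\Sigma$, equal to $p_0$ near the ends and to $p_i$ outside a set of small measure. Replace $F_\zeta(p_i)$ by the harmonic mean $\bigl(\int_0^1F_\zeta(\phi_i(t))^{-1}\dd t\bigr)^{-1}$. This is a small perturbation, locally uniformly in $\zeta$. The new network thus has a singular point $\zeta_2$ near $\zeta_1$.

\emph{Step 3: embedding the network.}
Represent the edges by congruent boxes with disjoint closures, called tubes. Represent the nodes by connected polyhedral Lipschitz domains with disjoint closures, called junctions. Since $n\ge3$, we can arrange that each junction meets the tubes exactly in the end faces of its incident edges, and that together they form a Lipschitz domain $\Omega_G\Subset\Omega$. Let $\Omega_J$ be the union of the junctions, $\Omega_T$ that of the tubes, and $\Omega_E=\Omega\setminus\overline{\Omega_G}$.

Put $\phi=p_0$ on $\Omega_J$. On a tube of type $i$, let $\phi$ be $\phi_i$ of the normalised axial coordinate. A transverse cut-off extends $\phi$ to a smooth map into the convex set $\Sigma$. Put $k=1/s$ on $\Omega_J$, $k=\mu_e$ on the tube $e$, and $k=s$ on $\Omega_E$. The sesquilinear form of the right-hand side of \eqref{eq:div} is then $s^{-1}b_J+b_T+s\,b_E$, where the three forms are integrals over the three regions and do not depend on $s$.

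In $H=H^1_0(\Omega)^N$, let $H_1$ and $H_2$ be the subspaces defined by $\nabla w=0$ on $\Omega_J$ and on $\Omega_G$, respectively. Write
\[
H=H_J\oplus H_T\oplus H_E,\qquad H_J=H\ominus H_1,\quad H_T=H_1\ominus H_2,\quad H_E=H_2 .
\]
By Poincar\'e's inequality and Sobolev extension, the $L^2$ norm of the gradient over $\Omega_J$, $\Omega_T$ or $\Omega_E$ is an equivalent norm on the corresponding summand. Substitute $w=s^{1/2}w_J+w_T+s^{-1/2}w_E$, and do the same with the test function. As $s\to0$, the rescaled form converges in norm, locally uniformly in $\zeta$, to
\[
b_J(w_J,\psi_J)+b_T(w_T,\psi_T)+b_E(w_E,\psi_E).
\]

This limit is invertible at $0$, by \eqref{eq:lmi} and the Lax--Milgram lemma. It is also Fredholm of index zero. Indeed, $b_J$ is coercive because $F_\zeta(p_0)=I$. The space $H_T$ is isomorphic to the functions on $\Omega_G$ that are constant on each junction, modulo constants. Up to finitely many dimensions, $b_T$ and $b_E$ thus act on functions that vanish on $\Omega_J$ and on $\Omega_G$, respectively. On these, the substitution $\psi\mapsto(F_\zeta(\phi)^*)^{-1}\psi$ is an isomorphism and turns the form into a coercive one plus a compact one.

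Finally, $b_T$ is singular at $\zeta_2$. To see this, take a non-zero solution of the network equations as the values on the junctions, and interpolate along each tube with constant axial flux. The resulting function is not constant. Its pairing with any element of $H_1$ vanishes by Kirchhoff's law. By Lemma~\ref{lem:persist}, for small $s$ the family $\BB$ has a singular point $\zeta_3$ near $\zeta_2$.

\emph{Step 4: smoothing $k$.}
Fix $s$. Let smooth functions $k_l$ tend to $k$ almost everywhere, with common positive upper and lower bounds. The first-order term in \eqref{eq:B} changes by $O(\|k_l-k\|_{L^n})$ in norm, by the H\"older and Sobolev inequalities, and it is compact. The inverses of $-\nabla\cdot k_l\nabla$ converge strongly. Hence the families $(-\nabla\cdot k_l\nabla)^{-1}\BB_l(\zeta)$ converge in norm. Lemma~\ref{lem:persist} gives a smooth medium with a singular point near $\zeta_3$.
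\end{proof}

\subsection{Curved case: divergence at arbitrarily small contrast}

The remaining lower bounds use layered media, with $k=1$ and $\phi=\phi(x_1)$. We look for solutions $W(x_1)\prod_{j\ge2}\sin\pi x_j$ and put $\lambda=(n-1)\pi^2$. This leads to two-point problems with $W(0)=W(1)=0$. Such a problem has a non-zero solution exactly when its shooting determinant, an entire function of $\zeta$, vanishes.

If the coefficients of a linear first-order system are bounded and converge weakly-$*$, then its fundamental matrices converge, by the Arzel\`a--Ascoli theorem and uniqueness. In the limits below the shooting determinants therefore converge, locally uniformly in $\zeta$ by Montel's theorem.

\begin{lemma}\label{lem:layers}
Let $F_\zeta(t)$ be invertible matrices, smooth in $t\in[0,1]$ and entire in $\zeta$. Suppose that $F_\zeta(0)^{-1}F_\zeta(1)$ has a negative eigenvalue for $\zeta=\zeta_0$, but not for every $\zeta$. Then there are smooth functions $\chi:[0,1]\to[0,1]$, with $\chi'$ the square of a smooth function, for which the shooting determinant of
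\[
\bigl(F_\zeta(\chi)W'\bigr)'=\lambda F_\zeta(\chi)W,\qquad W(0)=W(1)=0,
\]
has an isolated zero arbitrarily close to $\zeta_0$.
\end{lemma}

\begin{proof}
First let $\chi$ be the unit step at $\theta\in(0,1)$. Put $s(x)=\sinh(\sqrt\lambda\,x)$, or $s(x)=x$ if $\lambda=0$. Continuity of $W$ and of the flux gives
\[
\left[\frac{s'(\theta)}{s(\theta)}F_\zeta(0)+\frac{s'(1-\theta)}{s(1-\theta)}F_\zeta(1)\right]W(\theta)=0 .
\]
The ratio of the two scalar coefficients takes every positive value as $\theta$ varies. For a suitable $\theta$, the determinant therefore vanishes at $\zeta_0$, and it does not vanish identically. Mollify the step with a kernel that is the square of a smooth function, and apply Hurwitz's theorem.
\end{proof}

\begin{theorem}\label{thm:curved}
Let $p$ be an interior point of $\Sigma$, and suppose that $\Theta_\zeta^{ij}(p)$ is not nilpotent for some $i,j,\zeta$. Then, for every $n\ge1$, $\zeta_0\in\C$ and $\eps>0$, there is a medium with $k=1$ and $|\phi-p|\le\eps$ that has a singular point within $\eps$ of $\zeta_0$. In particular, $\rho_n^*=\infty$.
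\end{theorem}

\begin{proof}
Write $\Theta_\zeta=\Theta_\zeta^{ij}(p)$. The coefficients of its characteristic polynomial are polynomials in $\zeta$. One of them is non-constant, because $\Theta_1=0$. That coefficient is non-real on a dense set, so we may assume that $\Theta_{\zeta_0}$ has a non-real eigenvalue $\mu$.

Put $L=\pi/|\operatorname{Im}\mu|$, so that $e^{L\mu}<0$. Apply Lemma~\ref{lem:layers} to $\exp(tL\Theta_\zeta)$, which is the identity for $\zeta=1$. Writing $L\chi'=g^2/2$, we obtain a smooth $g$ such that the shooting determinant of
\begin{equation}\label{eq:averaged}
W''+\tfrac12g^2\,\Theta_\zeta W'=\lambda W
\end{equation}
has an isolated zero near $\zeta_0$.

We realise the drift in \eqref{eq:averaged} by small, fast loops in $\Sigma$. Let $\phi=p+q$, where
\[
q(x)=\sqrt s\,g(x)\bigl(e_i\cos(x/s)+e_j\sin(x/s)\bigr).
\]
For this medium the equation is $W''+\omega_\zeta(\phi')W'=\lambda W$. Put $G=I+\sum_aq_a\omega_{\zeta,a}(p)$ and $Z=GW'$. Then
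\[
W'=G^{-1}Z,\qquad Z'=\lambda GW-V_sG^{-1}Z,\qquad V_s=G\,\omega_\zeta(\phi')-G' .
\]
Since $q=O(s^{1/2})$ and $q'=O(s^{-1/2})$, Taylor expansion gives
\[
V_s=\sum_{a,b}q_aq_b'\,\bigl(\partial_a\omega_{\zeta,b}+\omega_{\zeta,a}\omega_{\zeta,b}\bigr)(p)+O(s^{1/2}).
\]
The products $q_aq_b'$ are bounded. As $s\to0$, their weak-$*$ limits are $g^2/2$ for $(a,b)=(i,j)$, $-g^2/2$ for $(a,b)=(j,i)$, and zero otherwise. Hence $V_s\rightharpoonup\frac12g^2\Theta_\zeta$, while $G\to I$ uniformly. The shooting determinants converge to that of \eqref{eq:averaged}, and Hurwitz's theorem completes the proof.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $N=2$, use the single or the alternate rule, and let $\xi,\eta$ be the ratios \eqref{eq:ratios}. If $\dd\xi\wedge\dd\eta=0$ on $\Sigma$, the scheme is flat and Theorem~\ref{thm:flat} applies. At any interior point where $\dd\xi\wedge\dd\eta\ne0$, Theorem~\ref{thm:curved} applies. Thus, in every dimension,
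\[
\rho_n^*<\infty\quad\Longleftrightarrow\quad\dd\xi\wedge\dd\eta\equiv0 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:omega}, $\omega_\zeta=M^{-1}\dd M+(\zeta-1)M^{-1}\gamma M$, where $\gamma=R^{-1}(R\,\dd M)_+M^{-1}$. The curvature form is therefore
\[
M^{-1}\bigl[(\zeta-1)\,\dd\gamma+(\zeta-1)^2\,\gamma\wedge\gamma\bigr]M .
\]
Using $\det M=m_{uu}m_{vv}(1-\xi\eta)$, we find $\gamma=\Xi\,\dd\eta$, with
\[
\Xi=\frac1{1-\xi\eta}\begin{bmatrix}-\xi&1\\0&0\end{bmatrix}\quad\text{(single)},\qquad
\Xi=\frac1{(1-\xi\eta)^2}\begin{bmatrix}-\xi&1\\-\xi^2&\xi\end{bmatrix}\quad\text{(alternate)}.
\]
Thus $\gamma\wedge\gamma=0$ and $\dd\gamma=\partial_\xi\Xi\,\dd\xi\wedge\dd\eta$. In both cases $\partial_\xi\Xi$ has the non-zero eigenvalue $-(1-\xi\eta)^{-2}$, with eigenvector $(1,0)^\top$ and $(1,\xi)^\top$, respectively.
\end{proof}

\begin{remark}
Take $k=1$ and a constant $m_{uv}=-m_{vu}=b\ne0$, and let $m_{uu}$ and $m_{vv}$ range independently in $[1-\eps,1+\eps]$, with $0<\eps<1$. Unrelaxed block Gauss--Seidel has factor at most $b^2/(1-\eps)^2$. However small $b$ and $\eps$ are, each S2PJ scheme diverges for some smooth medium of this kind. Pointwise bounds on the coefficients therefore cannot guarantee convergence of nodal decoupling.
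\end{remark}

\subsection{Block-skew-symmetric case: unconditional convergence}

Consider a skew problem with positive coupling coefficient, and absorb that coefficient into $k$. We call the law \emph{co-monotone} if $\Sigma=[0,1]$ and
\begin{equation}\label{eq:como}
M(t)=\begin{bmatrix}\alpha(t)&1\\-1&\beta(t)\end{bmatrix},\qquad \alpha,\beta>0,\qquad\alpha',\beta'\ge0 .
\end{equation}
In other words, $m_{uu}/m_{uv}$ and $m_{vv}/m_{uv}$ are non-decreasing functions of one field. Put
\[
\kappa=\frac{\max(\alpha/\beta)}{\min(\alpha/\beta)} .
\]
This is the contrast of $m_{uu}/m_{vv}$. It does not involve the coupling coefficient.

\begin{theorem}\label{thm:skew}
There is an absolute constant $c>0$ such that, for the alternate rule, every co-monotone law and every $n\ge1$,
\[
\rho_n^*\le\frac1r\le1-\frac{c}{\sqrt\kappa}.
\]
For every $\kappa>1$ there is a co-monotone law with this contrast such that, for every $n\ge1$,
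\[
\rho_n^*\ge\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^2\ge1-\frac4{\sqrt\kappa}.
\]
\end{theorem}

\begin{proof}
Put $\delta=1+\alpha\beta$ and $S=\diag(\alpha,\beta)$. By \eqref{eq:omega},
\[
\omega_\zeta=\frac1\delta\begin{bmatrix}\beta&-\zeta\\1&\alpha\end{bmatrix}S'\,\dd t .
\]
Let $\zeta=z^2\ne0$. After conjugation by $\diag(1,z)$, equation \eqref{eq:transport} becomes
\begin{equation}\label{eq:sym}
F'=\frac1\delta\,F\begin{bmatrix}\beta&-z\\z&\alpha\end{bmatrix}S' .
\end{equation}

Replacing $(\alpha,\beta)$ by $(a\alpha,\beta/a)$, with constant $a>0$, only conjugates this equation by a constant matrix. If the path $(\alpha,\beta)$ meets the curve $\alpha\beta=1$, we scale it to pass through $(1,1)$. Otherwise we scale it so that $\alpha=\beta$ at the end where $\alpha\beta$ is closest to $1$, and prolong it along the diagonal to $(1,1)$. Prolonging the path only strengthens \eqref{eq:lmi}. We may thus work with a piecewise smooth non-decreasing path on $[0,1]$ such that
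\begin{equation}\label{eq:normal}
\kappa^{-1}\le\alpha/\beta\le\kappa,\qquad\text{and at each $t$ either }\alpha,\beta\le1\text{ or }\alpha,\beta\ge1,
\end{equation}
with the first alternative holding at $t=0$. Let $F=F(z,t)$ solve \eqref{eq:sym} with $F(z,1)=M(1)$.

\emph{Step 1: the closed unit disc.}
Fix $y\in\C^2$ and put $(\psi_1,\psi_2)=y^*F$. Then $\psi_1'=\alpha'P$ and $\psi_2'=\beta'Q$, where
\[
P=\frac{\beta\psi_1+z\psi_2}{\delta},\qquad Q=\frac{\alpha\psi_2-z\psi_1}{\delta}.
\]
Let $\Phi=(\beta|\psi_1|^2+\alpha|\psi_2|^2)/\delta$. The coefficient of $\alpha'$ in $\Phi'$ is
\[
\frac{|\psi_2|^2-\beta^2|\psi_1|^2}{\delta^2}+\frac{2\beta\re(\overline{\psi_1}P)}{\delta}=|P|^2+(1-|z|^2)\frac{|\psi_2|^2}{\delta^2}.
\]
In the same way, the coefficient of $\beta'$ is $|Q|^2+(1-|z|^2)|\psi_1|^2/\delta^2$. Hence the function
\[
\mathcal E=2\re(y^*Fy)-y^*Sy-\Phi
\]
satisfies
\[
\mathcal E'=-\alpha'|P-\overline{y_1}|^2-\beta'|Q-\overline{y_2}|^2-(1-|z|^2)\,\frac{\alpha'|\psi_2|^2+\beta'|\psi_1|^2}{\delta^2}.
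\]
This is non-positive for $|z|\le1$. At $t=1$ we have $\psi_1=\alpha\overline{y_1}-\overline{y_2}$ and $\psi_2=\overline{y_1}+\beta\overline{y_2}$. It follows that $\Phi=y^*Sy=\re(y^*Fy)$ there, so $\mathcal E(1)=0$. Therefore $\mathcal E\ge0$ on $[0,1]$, and
\begin{equation}\label{eq:disc}
\re F(z,t)\ge\tfrac12S(t)\qquad\text{for }|z|\le1 .
\end{equation}

\emph{Step 2: bounds independent of the law.}
Write $F=GM$. Then $G(z,1)=I$ and $G'=(z-1)G\Gamma$, where
\[
\Gamma=\frac1\delta\,M\begin{bmatrix}0&-\beta'\\ \alpha'&0\end{bmatrix}M^{-1},\qquad
\|\Gamma\|\le\frac{(1+\alpha^2)\beta'+(1+\beta^2)\alpha'}{\delta^2}.
\]
By \eqref{eq:normal}, $(1+\alpha^2)/\delta^2\le2\min(1,\beta^{-2})$, and likewise with $\alpha$ and $\beta$ exchanged. Thus $\int_0^1\|\Gamma\|\,\dd t\le8$. By Gronwall's inequality, $G$ and $G^{-1}$ are bounded by an absolute constant for $|z|\le2$. By Cauchy's estimate, so is $\partial_zG$ for $|z|\le3/2$.

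Let $|z|\le1+\eps$ with $\eps\le1/2$. Compare $z$ with the nearest point of the unit disc, and use \eqref{eq:disc} and $|My|\le|y|+|Sy|$. With an absolute constant $C\ge1$, this gives
\begin{equation}\label{eq:first}
\re(y^*Fy)\ge\tfrac12y^*Sy-C\eps|y|^2-C\eps|y||Sy| .
\end{equation}
Next, \eqref{eq:sym} can be written as
\[
F'=\frac1\delta\,G\begin{bmatrix}\alpha\beta+z&\alpha(1-z)\\ \beta(z-1)&\alpha\beta+z\end{bmatrix}S' .
\]
The matrix in front of $S'$ is bounded, because \eqref{eq:normal} gives $\alpha,\beta\le\delta$. Integrating, we see that $|(F(z,t)-F(z,0))y|$ is at most an absolute constant times $|S(t)y|$. Also $F(z,0)^{-1}$ is bounded, since $\alpha(0),\beta(0)\le1$. After enlarging $C$,
\begin{equation}\label{eq:second}
\re\bigl(y^*F(z,0)^{-1}Fy\bigr)\ge|y|^2-C|y||Sy| .
\end{equation}

\emph{Step 3: a larger disc.}
Take $X=I+C\eps F(z,0)^{-1}$, and add $C\eps$ times \eqref{eq:second} to \eqref{eq:first}. The condition number of $S$ is at most $\kappa$, so $|y||Sy|\le\sqrt\kappa\,y^*Sy$. Therefore
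\[
\re(y^*XFy)\ge\bigl(\tfrac12-C(1+C)\eps\sqrt\kappa\bigr)\,y^*Sy .
\]
Choose $c=1/(4C(1+C))$ and $\eps=c/\sqrt\kappa$. Then every $|\zeta|\le(1+\eps)^2$ is admissible. Since $(1+\eps)^{-2}\le1-\eps$, Theorem~\ref{thm:flat} gives the upper bound.

\emph{Step 4: sharpness.}
Let $(\alpha,\beta)$ run from $(1/\kappa,1)$ to $(1,1)$ and then to $(1,\kappa)$ along straight segments. Parametrise the path smoothly, with a stop at the corner, and normalise $F_\zeta=I$ there. On each segment $\omega_\zeta$ is triangular, and integration gives
\[
F_\zeta(0)=\begin{bmatrix}\frac{\kappa+1}{2\kappa}&0\\[2pt] \frac{1-\kappa}{2\kappa}&1\end{bmatrix},\qquad
F_\zeta(1)=\begin{bmatrix}1&\zeta\frac{1-\kappa}{2}\\[2pt]0&\frac{\kappa+1}2\end{bmatrix}.
\]
The matrix $F_\zeta(0)+\kappa^{-1/2}F_\zeta(1)$ is singular at $\zeta=(\sqrt\kappa+1)^2/(\sqrt\kappa-1)^2$. At $\zeta=0$, the eigenvalues of $F_\zeta(0)^{-1}F_\zeta(1)$ are positive. Lemma~\ref{lem:layers} and \eqref{eq:div} give the lower bound.
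\end{proof}

\begin{remark}
The value of $c$ that comes out of Step 2 is very small, and we have not tried to improve it. Convergence itself follows from Step 1 alone, because the admissible set is open.
\end{remark}

\subsection{A conservative variant for arbitrary meshes}

In Theorem~\ref{thm:mesh}, how fine the mesh must be depends on the medium. This restriction can be removed by discretising \eqref{eq:div} in place of \eqref{eq:B}. Let \eqref{eq:fv} now be assembled on any finite connected two-point mesh with at least one Dirichlet face. The values $\tau_\sigma k_\sigma>0$ and $\phi_\sigma\in\Sigma$ are arbitrary. For a flat scheme, expand $F_\zeta=\sum_{j\ge0}\zeta^jF^{(j)}$ and compute
\begin{equation}\label{eq:multi}
K[F^{(0)}]y_0=M(p_0)^{-1}f,\qquad K[F^{(0)}]y_l=-\sum_{j=1}^lK[F^{(j)}]y_{l-j},\qquad w^l=\sum_{j=0}^ly_j .
\end{equation}
The matrix $F^{(0)}$ is real and lower triangular with positive diagonal. Each step therefore consists of $N$ symmetric scalar diffusion solves with fixed matrices. The price is that the earlier increments must be stored and the law must be known.

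\begin{theorem}\label{thm:rough}
Let the scheme be flat, and let $1<s<r$. Then $K[M]w=f$ has a unique solution, and in the norm $\|w\|^2=\langle K[I]w,w\rangle$,
\[
\|w-w^l\|\le Cs^{-l}\|w\| .
\]
The constant $C$ does not depend on the mesh or on the values $k_\sigma$ and $\phi_\sigma$.
\end{theorem}

\begin{proof}
By compactness, finitely many matrices $X$ suffice in \eqref{eq:lmi} for $|\zeta|\le s$, with a common positive lower bound. Summation by parts then bounds $K[F_\zeta]^{-1}$ from the dual norm to $\|\cdot\|$, independently of the mesh and the face values. Since $F_1=M(p_0)^{-1}M$, the problem is uniquely solvable. The function $y(\zeta)=K[F_\zeta]^{-1}K[F_1]w$ is holomorphic and bounded by $C\|w\|$ for $|\zeta|\le s$. Its Taylor coefficients satisfy \eqref{eq:multi}, and $y(1)=w$. Cauchy's estimate gives the result.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Equal diagonal blocks}

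Consider a skew problem with $m_{uu}=m_{vv}$ and a coupling of either sign. After absorbing a scalar into $k$, the law is
\[
M(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},\qquad\theta=\arctan(m_{uv}/m_{uu}).
\]
Let $\theta$ range over an interval of length $\ell<\pi$. For the alternate rule, $\omega_\zeta=\bigl[\begin{smallmatrix}0&\zeta\\-1&0\end{smallmatrix}\bigr]\dd\theta$. Let $\zeta=z^2\ne0$ and measure $\theta$ from the midpoint of the interval. A constant conjugation takes $F_\zeta$ to $\diag(e^{iz\theta},e^{-iz\theta})$, which has positive real part when $|z|\ell<\pi$. At $z=\pi/\ell$, the values at the two ends differ by the factor $-1$. Theorem~\ref{thm:flat} and Lemma~\ref{lem:layers} give
\[
\rho_n^*=(\ell/\pi)^2\qquad\text{for every }n\ge1 .
\]
If the coupling does not change sign, the factor is below $1/4$ for all contrasts and coupling strengths.

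\subsection{The hypotheses of Theorem~\ref{thm:skew}}

\paragraph{The single rule can diverge}
Take \eqref{eq:como} with $\alpha=1$ and $\beta$ increasing from $\beta_0$ to $1$. For the single rule, $\omega_\zeta$ is upper triangular, with last diagonal entry $\dd\log\beta+\zeta\,\dd\log(1+1/\beta)$. Put $\ell=\log\bigl((1+1/\beta_0)/2\bigr)$. Then $F_\zeta(0)^{-1}F_\zeta(1)$ has a negative eigenvalue at $\zeta=i\pi/\ell$. Lemma~\ref{lem:layers} gives $\rho_n^*\ge\ell/\pi$, which is unbounded as $\beta_0\to0$.

\paragraph{Opposite trends can cause divergence}
Use the alternate rule, and let $(\alpha,\beta)$ run from $(\frac{21}2,\frac12)$ to $(\frac12,\frac12)$ and then to $(\frac12,\frac{21}2)$. With $F_\zeta=I$ at the corner,
\[
F_\zeta(0)=\begin{bmatrix}5&0\\8&1\end{bmatrix},\qquad F_\zeta(1)=\begin{bmatrix}1&-8\zeta\\0&5\end{bmatrix}.
\]
Their sum is singular at $\zeta=-9/16$. Hence $\rho_n^*\ge16/9$, although the scheme is flat.

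\paragraph{The mesh must resolve the medium}
Take $n=1$, $k=1$, the law $M(\theta)$ above and the alternate rule. Suppose that $\theta$ increases by $\Delta$ between the faces of an interior cell. After the conjugation used above, the first component of the difference quotient of an eigenvector is multiplied across that cell by
\[
\frac{1-iz\tan(\Delta/2)}{1+iz\tan(\Delta/2)} .
\]
Fix a small $\Delta>0$, and place $j$ copies of the increments $\Delta,\Delta,-2\Delta$ between two uniform layers of $L$ cells. The boundary conditions then read
\[
1+e^{-ij\chi(z)}+O(1/L)=0,\qquad \chi(z)=4\arctan\bigl(z\tan(\Delta/2)\bigr)-2\arctan(z\tan\Delta),
\]
uniformly near $z=0$ for fixed $j$. Since $\chi(0)=0\ne\chi'(0)$, Hurwitz's theorem gives a solution $z=O(1/j)$ when $j$ is large and $L$ is large in terms of $j$. So $\rho_h$ is unbounded over coefficients that oscillate on the scale of the mesh. By Theorem~\ref{thm:rough}, the variant \eqref{eq:multi} converges for all of them.

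\section{Conclusions}

For smooth coefficients and fine meshes, the convergence of nodal decoupling is governed by the connection \eqref{eq:omega}. When it is flat, the worst factor in three dimensions is given exactly by a matrix inequality whose size is the number of fields. For two fields, any curvature permits divergence at arbitrarily small contrast. For co-monotone skew problems, the factorised alternate scheme converges at every coupling strength, with a worst spectral gap of order $\kappa^{-1/2}$, while the single scheme has no such guarantee. These results agree with the mesh independence and the advantage of alternation observed in \cite{Nuca}, and they show where that good behaviour ends.

We have not proved equality in Theorem~\ref{thm:flat} for general laws in dimensions one and two. Nor have we treated non-zero nilpotent curvature, which can occur for $N\ge3$. Couplings of order zero, such as those of the dual-porosity model, are outside the present setting.

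\begin{thebibliography}{99}

\bibitem{MW}
A.~Mikeli\'c, M.~F.~Wheeler, Convergence of iterative coupling for coupled flow and geomechanics, Computational Geosciences 17 (2013) 455--461.

\bibitem{Storvik}
E.~Storvik, J.~W.~Both, K.~Kumar, J.~M.~Nordbotten, F.~A.~Radu, On the optimization of the fixed-stress splitting for Biot's equations, International Journal for Numerical Methods in Engineering 120 (2019) 179--194.

\bibitem{Jakobsen}
M.~Jakobsen, J.~S.~Stokke, K.~Kumar, F.~A.~Radu, Frequency domain Biot--Allard equations for isotropic and anisotropic poroelastic media: two-field formulations and iterative splitting, arXiv:2609.07388 (2026).

\bibitem{Bank}
R.~E.~Bank, T.~F.~Chan, W.~M.~Coughran, Jr., R.~K.~Smith, The alternate-block-factorization procedure for systems of partial differential equations, BIT 29 (1989) 938--954.

\bibitem{Lacroix}
S.~Lacroix, Y.~V.~Vassilevski, M.~F.~Wheeler, Decoupling preconditioners in the implicit parallel accurate reservoir simulator (IPARS), Numerical Linear Algebra with Applications 8 (2001) 537--549.

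\bibitem{Nuca}
R.~Nuca, E.~Storvik, F.~A.~Radu, M.~Icardi, Splitting schemes for coupled differential equations: block Schur-based approaches \& partial Jacobi approximation, arXiv:2212.11111 (2022).

\bibitem{Milgrom}
M.~Milgrom, S.~Shtrikman, Linear response of two-phase composites with cross moduli: exact universal relations, Physical Review A 40 (1989) 1568--1575.

\bibitem{Piersanti}
E.~Piersanti, J.~J.~Lee, T.~Thompson, K.-A.~Mardal, M.~E.~Rognes, Parameter robust preconditioning by congruence for multiple-network poroelasticity, arXiv:2003.09641 (2020).

\bibitem{AK}
O.~Axelsson, A.~Kucherov, Real valued iterative methods for solving complex symmetric linear systems, Numerical Linear Algebra with Applications 7 (2000) 197--218.

\bibitem{PW}
J.~W.~Pearson, A.~J.~Wathen, A new approximation of the Schur complement in preconditioners for PDE-constrained optimization, Numerical Linear Algebra with Applications 19 (2012) 816--829.

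\bibitem{Ladecky}
M.~Ladeck\'y, I.~Pultarov\'a, F.~Bignonnet, I.~J\"odicke, J.~Zeman, L.~Pastewka, Jacobi-accelerated FFT-based solver for smooth high-contrast data, arXiv:2508.02613 (2025).

\bibitem{MSM}
H.~Moulinec, P.~Suquet, G.~W.~Milton, Convergence of iterative methods based on Neumann series for composite materials: theory and practice, arXiv:1711.05880 (2017).

\bibitem{CS}
M.~Camar-Eddine, P.~Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, Mathematical Models and Methods in Applied Sciences 12 (2002) 1153--1176.

\bibitem{KJ}
J.~Kurzweil, J.~Jarn\'ik, Limit processes in ordinary differential equations, Zeitschrift f\"ur angewandte Mathematik und Physik 38 (1987) 241--256.

\bibitem{GT}
D.~Gilbarg, N.~S.~Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

\bibitem{EGH}
R.~Eymard, T.~Gallou\"et, R.~Herbin, Finite volume methods, in: Handbook of Numerical Analysis, Vol.~VII, North-Holland, 2000.

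\end{thebibliography}
\end{document}
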